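\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Alternating Anderson Acceleration for Linear Systems\\ with Windows Spanning Several Periods}
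\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized alternating Anderson method, which repeats $t$ fixed-point steps and $s$ Anderson steps with a sliding window of size $m$, for the Richardson iteration with matrix $\bM$. The Chebyshev bound of He and Leveque requires $m\le t$ and loses a factor $\|\bM\|^{s+t}$ in every period. We prove bounds for $m>t$ that continue to improve as the window grows. If $\bM=\bW\bL\bW^{-1}$ has its eigenvalues in $[0,1)$ and the window covers $L$ periods, then every $L$ periods gain a Chebyshev factor of degree $Lt$, at the cost of $\kappa_2(\bW)^L$. For any other real interval that avoids $1$, the degree is $L(t+1-\nu)$, provided that $t\ge\nu$, where $\nu$ is an explicit integer determined by the interval. No powers of $\|\bM\|$ accumulate. Hence, for symmetric definite systems with condition number $\kappa$ and fixed $s$ and $t\ge\nu$, a window of order $\sqrt\kappa$ gives $O(\sqrt\kappa)$ iterations per digit. For $t\ge3$, a sufficiently large finite window gives convergence on every nonsingular symmetric system, contractive or not. Finally, for $s=1$ and diagonalizable matrices with eigenvalues in $(0,1)$, we show that the degree $t$ per period is best possible for every finite $m\ge t$.
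\end{abstract}

{\bf Keywords.} Alternating Anderson acceleration, sliding window, Chebyshev polynomials, noncontractive iteration

\vspace{3mm}

{\bf MSC codes.} 65F10, 65B99

\section{Introduction}
Anderson acceleration (AA) \cite{anderson} speeds up a fixed-point iteration by combining earlier iterates, with coefficients taken from a least-squares problem. On linear systems, AA with unlimited memory is essentially GMRES \cite{walkerni}. Implementations keep only the last $m+1$ iterates, which gives AA($m$), and often separate the Anderson steps by plain fixed-point steps. Examples are the alternating Anderson--Jacobi and Anderson--Richardson methods \cite{pratapa,suryanarayana} and the periodic Pulay method \cite{banerjee}. He and Leveque \cite{heleveque} introduced the general scheme aAA($m$)[$s$]--FP[$t$], in which each period of length $p=s+t$ consists of $t$ fixed-point steps followed by $s$ steps of AA($m$).

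Their main estimate \cite[Theorem 4]{heleveque} concerns an iteration matrix $\bM=\bW\bL\bW^{-1}$ with eigenvalues in an interval $[a,b]$ that avoids $0$ and $1$. For $m\le t$, it bounds the residuals by
\begin{equation}\label{eq:HL}
\|\br_{jp}\|\le\big(C(a,b,m)\,\kappa_2(\bW)\,\|\bM\|^{p}\big)^j\|\br_0\|,\qquad
C(a,b,m)=\left|T_m\Big(\frac{2ab-a-b}{b-a}\Big)\right|^{-1},
\end{equation}
where $T_m$ is the Chebyshev polynomial and $\kappa_2(\bW)=\|\bW\|\|\bW^{-1}\|$. The proof adapts the one-step analysis of Yang, Townsend and Appel\"o \cite{yang}, and it needs a window filled with consecutive fixed-point iterates. The case $m>t$ is left open in \cite{heleveque}, although experiments there and in \cite{banerjee} favor $m\ge2t$. One can ignore the older part of the window, but the Chebyshev degree then stays at $t$ however large $m$ is.

Several other results are close to this question. For $\|\bM\|<1$, each step reduces the residual by the factor $\|\bM\|$ \cite{tothkelley}. Lupo Pasini \cite{lupo} gives sufficient conditions for convergence with one Anderson step per period and relates the full-memory version to GMRES. The choice $s=1$, $m=t$ is a restarted method, analyzed in \cite{feng,krzysik}. For the sliding window without fixed-point steps ($t=0$), Garner, Lerman and Zhang \cite{garner} improve on the factor $\|\bM\|$ for symmetric contractions. Lerman and Zhang \cite{lermanzhang} characterize when this is possible for general affine contractions, and bound the factor by the numerical radius. Short recurrences that retain the GMRES rate on symmetric problems are known for variants that orthogonalize the stored vectors \cite{tang,wei}. We know of no earlier Chebyshev bound for the unmodified alternating method whose degree grows with a finite window $m>t$.

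We prove the following results, all for linear problems in exact arithmetic.
\begin{itemize}
\item Let the window cover $L$ periods, that is, $Lp\le m+1$. For diagonalizable $\bM$ with eigenvalues in $[a,b]\subset[0,1)$, every $L$ periods contribute the factor
\[
\frac{(b\,\kappa_2(\bW))^L}{T_{Lt}\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad \kappa=\frac{1-a}{1-b}.
\]
Theorem \ref{thm:main} gives a bound of this kind for every real interval that avoids $1$, once $t$ reaches a threshold $\nu$ determined by the interval. For symmetric $\bM$ and fixed $s$ and $t\ge\nu$, a window of order $\sqrt\kappa$ then yields $O(\sqrt\kappa)$ iterations per digit.
\item A long window can force convergence of a noncontractive iteration. For symmetric $\bM$, any $t\ge1$ suffices if $[a,b]$ avoids $0$ and $1$ (Theorem \ref{thm:anyt}), and $t\ge3$ suffices for every nonsingular system (Corollary \ref{cor:general}). Theorem \ref{thm:general} is a sufficient condition that needs neither diagonalizability nor real eigenvalues.
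\item For $s=1$ and diagonalizable $\bM$ with eigenvalues in $(0,1)$, the degree $t$ per period is sharp (Theorem \ref{thm:sharp}). For given $\kappa$, the best factor per period, apart from $\kappa_2(\bW)$, tends to $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^t$ as $m\to\infty$ (Corollary \ref{cor:limit}).
\end{itemize}

The window need not contain a Krylov space of degree $Lt$, so we do not exhibit a good competitor in the least-squares problem. Instead, we add up the orthogonality conditions of $L$ different least-squares problems with suitable weights. Bounding a subspace minimization method through its orthogonality conditions alone is an idea from performance estimation; see Drori and Taylor \cite{droritaylor}. For AA($m$), these conditions are used in \cite{desterck,garner,lermanzhang}. The additional observation here is that the fixed-point steps make them available for a whole space of polynomials in $\bM$.

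Section \ref{sec:method} recalls the method and derives the orthogonality conditions. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:sharp} proves the lower bound. We conclude in Section \ref{sec:con}.

\section{Generalized alternating Anderson acceleration}\label{sec:method}
Let $\bA\in\mathbb{R}^{n\times n}$ be nonsingular. For the system $\bA\bx=\mathbf{b}$, we use the Richardson map
\[
q(\bx)=\bM\bx+\mathbf{b},\qquad \bM=\bI-\bA,
\]
with residuals $\br_k=q(\bx_k)-\bx_k=\mathbf{b}-\bA\bx_k$. The norm is the 2-norm, and $\PP_d$ denotes the real polynomials of degree at most $d$. Throughout, $m,s,t$ are positive integers and $p=s+t$.

Starting from $\bx_0$, the method aAA($m$)[$s$]--FP[$t$] of \cite{heleveque} proceeds as follows for $k=0,1,\dots$. If $(k\bmod p)<t$, it takes the fixed-point step $\bx_{k+1}=q(\bx_k)$. Otherwise it takes the Anderson step
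\[
\bx_{k+1}=\sum_{i\in I_k}\alpha_i\,q(\bx_i),\qquad I_k=\{\max(0,k-m),\dots,k\},
\]
where the $\alpha_i$ minimize $\|\sum_{i\in I_k}\alpha_i\br_i\|$ subject to $\sum_{i\in I_k}\alpha_i=1$.

At an Anderson step, let $\by_k=\sum_{i\in I_k}\alpha_i\br_i$. This is the orthogonal projection of the origin onto the affine hull of the residuals in the window. It does not depend on the choice of minimizer, so no rank assumption is needed. Since $q$ is affine,
\begin{equation}\label{eq:proj}
\br_{k+1}=\bM\by_k,\qquad \by_k^T\br_i=\|\by_k\|^2,\qquad \|\by_k\|\le\|\br_i\|\qquad(i\in I_k).
\end{equation}
At a fixed-point step, $\br_{k+1}=\bM\br_k$. In both cases $\|\br_{k+1}\|\le\|\bM\|\|\br_k\|$.

We follow the last projection of each period, and we introduce a space of polynomials:
\[
\bv_j=\by_{jp-1}\quad(j\ge1),\qquad \cZ=\{f\in\PP_{t+1}: f(0)=0\}.
\]

\begin{lemma}\label{lem:orth}
Let $1\le l<j$ and $(j-l)p\le m+1$. Then
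\begin{equation}\label{eq:orth}
\bv_j^Tf(\bM)\bv_l=f(1)\|\bv_j\|^2\qquad\text{for all } f\in\cZ.
\end{equation}
\end{lemma}
\begin{proof}
The Anderson step with index $lp-1$ is followed by $t$ fixed-point steps, so $\br_{lp+i}=\bM^{i+1}\bv_l$ for $0\le i\le t$. These indices belong to $I_{jp-1}$, because $jp-1-m\le lp$ and $lp+t\le jp-1$. Thus \eqref{eq:proj} gives \eqref{eq:orth} for $f(z)=z,\dots,z^{t+1}$, and these monomials span $\cZ$.
\end{proof}

\section{Convergence analysis for the linear case}\label{sec:conv}
For an interval $[a,b]$ with $a<b$ and $1\notin[a,b]$, we write
\[
\kappa=\frac{\max_{z\in[a,b]}|1-z|}{\min_{z\in[a,b]}|1-z|},\qquad
\xi=\frac{|2-a-b|}{b-a}=\frac{\kappa+1}{\kappa-1},\qquad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Then $T_d(\xi)=\frac12(\rho^{-d}+\rho^d)$. Let $\chi$ be the affine map of $[a,b]$ onto $[-1,1]$ with $\chi(1)=\xi$. If $\bM$ is symmetric with extreme eigenvalues $a$ and $b$, then $\kappa$ is the condition number of $\bA$.

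\subsection{A bound from a single period}
For reference, we first record what a single period gives. The argument is the usual one for restarted GMRES; compare \cite{feng}.

\begin{proposition}\label{prop:one}
Let $\bM=\bW\bL\bW^{-1}$ have its eigenvalues in $[a,b]$, where $1\notin[a,b]$. Put $\ell=\min(m,t)$ and $\mu=\max(|a|,|b|)$. For every integer $e$ with $1+\lceil\frac{s-1}{m+1}\rceil\le e\le s$ and every $j\ge0$,
\[
\|\br_{(j+1)p}\|\le\frac{\kappa_2(\bW)\,\mu^{t-\ell}\,\|\bM\|^{e}}{T_\ell(\xi)}\,\|\br_{jp}\|.
\]
\end{proposition}
\begin{proof}
The vector $\bM^{t-\ell}T_\ell(\chi(\bM))\br_{jp}/T_\ell(\xi)$ is an affine combination of $\br_{jp+t-\ell},\dots,\br_{jp+t}$. Hence $\|\by_{jp+t}\|\le\kappa_2(\bW)\mu^{t-\ell}\|\br_{jp}\|/T_\ell(\xi)$. If $k-i$ and $k$ are Anderson indices and $1\le i\le m+1$, then \eqref{eq:proj} gives $\|\by_k\|\le\|\br_{k-i+1}\|\le\|\bM\|\|\by_{k-i}\|$. We pass from $jp+t$ to $(j+1)p-1$ in $e-1$ such jumps and then use $\br_{(j+1)p}=\bM\by_{(j+1)p-1}$.
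\end{proof}

Suppose that $m\le t$, that $0\notin[a,b]$, and that $a,b$ are the extreme eigenvalues. Then the choice $e=s$ is at least as good as \eqref{eq:HL}. To see this, let $\tilde\chi$ map $[1/b,1/a]$ affinely onto $[-1,1]$. The polynomial $z^mT_m(\tilde\chi(1/z))/T_m(\tilde\chi(1))$ lies in $\PP_m$, equals $1$ at $z=1$, and is bounded by $C(a,b,m)\mu^m$ on $[a,b]$. The minimax property of $T_m$ gives $1/T_m(\xi)\le C(a,b,m)\mu^m$, and $\mu\le\|\bM\|$. However, the degree in Proposition \ref{prop:one} never exceeds $t$.

\subsection{Bounds from several periods}
From now on, $L$ is a positive integer with $Lp\le m+1$. Our estimates have the form
\begin{equation}\label{eq:est}
\|\br_{jp}\|\le\|\bM\|\,\Theta^{\lfloor(j-1)/L\rfloor}\|\br_0\|\qquad\text{for all } j\ge1\text{ and all }\bx_0 .
\end{equation}
Since $\|\br_{jp+i}\|\le\|\bM\|^i\|\br_{jp}\|$, this implies
\begin{equation}\label{eq:root}
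\limsup_{k\to\infty}\|\br_k\|^{1/k}\le\Theta^{1/(Lp)}.
\end{equation}
If $\Theta<1$, the whole sequence $\{\bx_k\}$ therefore converges r-linearly to the solution.

The next lemma chooses the weights for the conditions \eqref{eq:orth}. Its first step is the classical Carath\'eodory--Toeplitz passage from a function with positive real part to a positive quadratic form.

\begin{lemma}\label{lem:weights}
Let $f_1,f_2,\ldots\in\cZ$. Assume that $\bH(x)=\bI+2\sum_{i\ge1}f_i(\bM)x^i$ converges for complex $|x|<1$ and satisfies $\re(\bu^*\bH(x)\bu)\ge0$ there for all $\bu\in\mathbb{C}^n$. Define $\beta_i$ by the identity of formal power series
\[
\sum_{i\ge0}\beta_ix^i=\Big(1+2\sum_{i\ge1}f_i(1)x^i\Big)^{-1}.
\]
If $Lp\le m+1$ and $\beta_L\neq0$, then \eqref{eq:est} holds with $\Theta=2/|\beta_L|$.
\end{lemma}
\begin{proof}
For real vectors $\bu_0,\dots,\bu_L$, put $\bu(\theta)=\sum_l e^{\mathrm{i}l\theta}\bu_l$. We average $\re\big(\bu(\theta)^*\bH(re^{\mathrm{i}\theta})\bu(\theta)\big)\ge0$ over $\theta\in[0,2\pi]$ and let $r\uparrow1$. This gives
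\begin{equation}\label{eq:toeplitz}
\sum_{i=0}^L\Big(\|\bu_i\|^2+2\sum_{l=0}^{i-1}\bu_i^Tf_{i-l}(\bM)\bu_l\Big)\ge0 .
\end{equation}
The definition of the $\beta_i$ means that
\begin{equation}\label{eq:rec}
\beta_0=1,\qquad 2\sum_{l=0}^{i-1}f_{i-l}(1)\beta_l=-\beta_i\quad(i\ge1).
\end{equation}
Fix $j\ge1$. Take $\bu_i=\beta_i\bv_{j+i}$ for $i<L$ and $\bu_L=\frac12\beta_L\bv_{j+L}$. Lemma \ref{lem:orth} applies to every mixed term in \eqref{eq:toeplitz}. The summand with $i=0$ is $\|\bv_j\|^2$. By \eqref{eq:rec}, a summand with $0<i<L$ equals $(\beta_i^2-\beta_i^2)\|\bv_{j+i}\|^2=0$, and the last summand equals $(\frac14\beta_L^2-\frac12\beta_L^2)\|\bv_{j+L}\|^2$. Thus
\[
\|\bv_{j+L}\|\le\frac{2}{|\beta_L|}\|\bv_j\|\qquad(j\ge1).
\]
For $1\le j\le L$ we have $0\in I_{jp-1}$, so $\|\bv_j\|\le\|\br_0\|$. Iterating and using $\br_{jp}=\bM\bv_j$, we obtain \eqref{eq:est}.
\end{proof}

For diagonalizable matrices with real eigenvalues, two polynomials are enough to build such a function $\bH$.

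\begin{lemma}\label{lem:pair}
Let $\bM=\bW\bL\bW^{-1}$ have real eigenvalues. Let $w,\psi\in\cZ$ satisfy $|\psi(z)|\le w(z)\le1$ at every eigenvalue $z$, and define $B_i$ by
\begin{equation}\label{eq:B}
\sum_{i\ge0}B_ix^i=\frac{1-x^2}{1-2\psi(1)x+(2w(1)-1)x^2}.
\end{equation}
\begin{enumerate}
\item[(i)] If $Lp\le m+1$ and $B_L\ne0$, then \eqref{eq:est} holds with $\Theta=2\kappa_2(\bW)^L/|B_L|$.
\item[(ii)] If $w(1)=\omega\ge1$ and $\psi(1)=\omega X$ with $X\ge1$, then $B_L\ge2\omega^LT_L(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $K=\kappa_2(\bW)\ge1$ and set
\begin{align*}
h(z,x)&=1+\frac{2\big(w(z)x^2-\psi(z)x\big)}{1-x^2}\\
&=\big(1-w(z)\big)+\frac{w(z)-\psi(z)}2\cdot\frac{1+x}{1-x}+\frac{w(z)+\psi(z)}2\cdot\frac{1-x}{1+x}.
\end{align*}
Then $h(z,x/K)=1+2\sum_{i\ge1} f_i(z)x^i$, where $f_i=K^{-i}w$ for even $i$ and $f_i=-K^{-i}\psi$ for odd $i$. We verify the assumption of Lemma \ref{lem:weights} for $\bH(x)=h(\bM,x/K)$.

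At an eigenvalue $z$, the second line is a convex combination of three functions with positive real part in $|x|<1$, and $h(z,0)=1$. By the Schwarz lemma, $\phi_z(x)=(h(z,x)-1)/(h(z,x)+1)$ satisfies $|\phi_z(x)|\le|x|$. Hence the matrix $\bS=\bW\diag(\phi_z(x/K))\bW^{-1}$, with $z$ running over the diagonal of $\bL$, has norm at most $|x|<1$. Moreover, $\bH(x)=(\bI+\bS)(\bI-\bS)^{-1}$. With $\tilde\bu=(\bI-\bS)^{-1}\bu$, we get
\[
\re(\bu^*\bH(x)\bu)=\|\tilde\bu\|^2-\|\bS\tilde\bu\|^2\ge0 .
\]
The right-hand side of \eqref{eq:B} is $1/h(1,x)$. So $\beta_L=K^{-L}B_L$, and Lemma \ref{lem:weights} proves (i).

(ii) Put $c=2\omega-1$, so that $1\le c\le\omega^2$. The denominator in \eqref{eq:B} is $(1-\alpha_+x)(1-\alpha_-x)$ with $\alpha_\pm=\omega X\pm\sqrt{\omega^2X^2-c}>0$. The right-hand side of \eqref{eq:B} equals
\[
\frac1{1-\alpha_+x}+\frac1{1-\alpha_-x}-1+\frac{(c-1)x^2}{(1-\alpha_+x)(1-\alpha_-x)}.
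\]
The last term has nonnegative coefficients. Therefore
\begin{align*}
B_L\ge\alpha_+^L+\alpha_-^L&=2\sum_{i}\binom{L}{2i}(\omega X)^{L-2i}(\omega^2X^2-c)^i\\
&\ge2\omega^L\sum_i\binom L{2i}X^{L-2i}(X^2-1)^i=2\omega^LT_L(X).\qedhere
\end{align*}
\end{proof}

Polynomials in $\cZ$ vanish at $0$, so we cannot take $w=1$. The degree that we spend on $w$ is
\begin{equation}\label{eq:nu}
\nu=\min\Big\{i\ge1: D\sin^2\frac{\pi}{2i}\le1\Big\},\qquad D=\max(b,1)-\min(a,0).
\end{equation}
Thus $\nu=1$ if $[a,b]\subset[0,1)$, and $\nu\le2$ if $[a,b]$ lies in $[-1,1)$ or in $(1,2]$. In general $\nu\le\lceil\frac\pi2\sqrt D\rceil$. In particular, $\nu$ stays bounded when the interval approaches $1$ and $\kappa$ becomes large. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bM=\bW\bL\bW^{-1}$ have its eigenvalues in $[a,b]$, where $1\notin[a,b]$. Consider aAA($m$)[$s$]--FP[$t$] with $t\ge\nu$, and put $\tau=t+1-\nu$. Let $\gamma=b$ if $[a,b]\subset[0,1)$, and $\gamma=1$ otherwise. For every positive integer $L$ with $Lp\le m+1$, every initial guess, and every $j\ge1$,
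\begin{equation}\label{eq:main}
\|\br_{jp}\|\le\|\bM\|\left(\frac{(\gamma\,\kappa_2(\bW))^L}{T_{L\tau}(\xi)}\right)^{\lfloor(j-1)/L\rfloor}\|\br_0\|.
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\sin^2(\pi/(2\nu))$, so that $T_\nu(1-2\delta)=T_\nu(\cos(\pi/\nu))=-1$. Define
\[
w_0(z)=\begin{cases}
\frac12\big(1+T_\nu(1-2\delta(1-z))\big),& b<1,\\[1mm]
\frac12\big(1-T_\nu(1-2\delta z)\big),& a>1.
\end{cases}
\]
In both cases $w_0$ has degree $\nu$, $w_0(0)=0$, and $w_0(1)=1$. Since $\delta D\le1$, the argument of $T_\nu$ lies in $[-1,1]$ for $z\in[a,b]$, and so $0\le w_0\le1$ on $[a,b]$. If $[a,b]\subset[0,1)$, then $w_0(z)=z$. Hence $0\le w_0\le\gamma$ on $[a,b]$ in all cases.

Take $w=w_0/\gamma$ and $\psi(z)=w(z)T_\tau(\chi(z))$. Both belong to $\cZ$, because $\nu+\tau=t+1$, and $|\psi|\le w\le1$ on $[a,b]$. Lemma \ref{lem:pair}(ii), with $\omega=1/\gamma$ and $X=T_\tau(\xi)$, gives
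\[
B_L\ge2\gamma^{-L}T_L(T_\tau(\xi))=2\gamma^{-L}T_{L\tau}(\xi).
\]
Now \eqref{eq:main} follows from Lemma \ref{lem:pair}(i).
\end{proof}

For $[a,b]\subset[0,1)$, the degree in \eqref{eq:main} is $Lt$, the total number of fixed-point steps in $L$ periods. In contrast with \eqref{eq:HL}, the interval may contain $0$, and $\|\bM\|$ appears only once.

\begin{corollary}\label{cor:sqrt}
Let $\bM$ be symmetric with eigenvalues in $[a,b]$, where $1\notin[a,b]$. Let $t\ge\nu$ and $m\ge p-1$. Then the method converges for every initial guess, and with $L=\lfloor(m+1)/p\rfloor$,
\[
\limsup_{k\to\infty}\|\br_k\|^{1/k}\le T_{L\tau}(\xi)^{-1/(Lp)}\le 2^{1/(Lp)}\rho^{\tau/p}.
\]
If in addition $m+1\ge p\lceil\sqrt\kappa/\tau\rceil$, then for $0<\varepsilon<\|\bM\|$ we have $\|\br_k\|\le\varepsilon\|\br_0\|$ at
\[
k=p\Big(1+\big\lceil\sqrt\kappa/\tau\big\rceil\,\big\lceil\log_3(\|\bM\|/\varepsilon)\big\rceil\Big).
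\]
\end{corollary}
\begin{proof}
We may take $\kappa_2(\bW)=1$. The first claim follows from \eqref{eq:main} and \eqref{eq:root}, since $T_{L\tau}(\xi)>1$ and $T_{L\tau}(\xi)\ge\frac12\rho^{-L\tau}$. For the second, use \eqref{eq:main} with $L=\lceil\sqrt\kappa/\tau\rceil$. The polynomial $T_d$ is convex on $[1,\infty)$ and $T_d'(1)=d^2$, so $T_{L\tau}(\xi)\ge1+\kappa(\xi-1)>3$.
\end{proof}

Table \ref{tab:digits} evaluates the bounds for one interval and one fixed pattern of steps. Only the window changes.

\begin{table}[ht]
\caption{Guaranteed asymptotic number of iterations per decimal digit for symmetric $\bM$ with extreme eigenvalues $a=0.5$ and $b=0.99995$ ($\kappa=10^4$), for $s=1$ and $t=2$. The entries are values of the bounds, rounded to three digits. The Chebyshev bound for full GMRES gives $115$.}\label{tab:digits}
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$m$ & 2 & 11 & 59 & 299 & $m\to\infty$\\
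\hline
bound \eqref{eq:HL} & 12600 & -- & -- & -- & --\\
\hline
Theorem \ref{thm:main} & 8130 & 2130 & 474 & 209 & 172\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Noncontractive iterations with few fixed-point steps}
When $\|\bM\|$ is large, so is $\nu$. Under the spectral assumptions of \eqref{eq:HL}, we can drop the condition $t\ge\nu$.

\begin{theorem}\label{thm:anyt}
Let $\bM=\bW\bL\bW^{-1}$ have its eigenvalues in $[a,b]$, where $0,1\notin[a,b]$. Let $\zeta$ be the endpoint of $[a,b]$ of larger modulus. For any $s,t\ge1$, put
\[
\vartheta=\frac{|\zeta|}{X+\sqrt{X^2-1+(1-\zeta)^2}},\qquad X=T_t(\xi).
\]
Then $\vartheta<1$, and for every odd $L$ with $Lp\le m+1$, the estimate \eqref{eq:est} holds with
\[
\Theta=\frac{2\,(\kappa_2(\bW)\,\vartheta)^L}{1-\vartheta}.
\]
In particular, if $\kappa_2(\bW)\vartheta<1$, the method converges from every initial guess for all sufficiently large $m$. This applies to every symmetric $\bM$ with eigenvalues in such an interval.
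\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:pair}(i) with $w(z)=z/\zeta$ and $\psi(z)=zT_t(\chi(z))/|\zeta|$, which satisfy $|\psi|\le w\le1$ on $[a,b]$. The denominator in \eqref{eq:B} is
\[
1-\frac{2X}{|\zeta|}x+\Big(\frac2\zeta-1\Big)x^2=(1-x/\vartheta)(1-\alpha x),\qquad
\alpha=\frac{X-\sqrt{X^2-1+(1-\zeta)^2}}{|\zeta|}<\frac1\vartheta .
\]
Since $X>1$, it is negative at $x=1$ and positive at $x=-1$. Hence $-1<\alpha<1<1/\vartheta$.

Write $(1-x^2)/(1-\alpha x)=\sum_{i\ge0}c_ix^i$. Then $c_i=-(1-\alpha^2)\alpha^{i-2}$ for $i\ge2$. Subtracting the tail of this series at $x=\vartheta$, we obtain
\[
B_L\vartheta^L=\sum_{i=0}^Lc_i\vartheta^i
=\frac{1-\vartheta^2+(1-\alpha^2)\alpha^{L-1}\vartheta^{L+1}}{1-\alpha\vartheta}
\ge\frac{1-\vartheta^2}{1+\vartheta}=1-\vartheta,
\]
where we used that $L-1$ is even. This gives the stated value of $\Theta$.
\end{proof}

As an example, let $\bM$ be symmetric with extreme eigenvalues $a=1.1$ and $b=4$. From $T_m(x)\le(2x)^m$ for $x\ge1$, we get $C(a,b,m)\ge2.56^{-m}$. So the factor in \eqref{eq:HL} exceeds $1$ for every admissible choice of $m,s,t$. Here $\nu=3$, and Corollary \ref{cor:sqrt} proves convergence whenever $t\ge3$ and $m\ge p-1$. Theorem \ref{thm:anyt} also covers $s=t=1$, where $\vartheta\approx0.9774$ and $m\ge393$ suffices.

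Lemma \ref{lem:weights} does not require eigenvectors. It gives the following criterion for arbitrary matrices.

\begin{theorem}\label{thm:general}
Suppose that some $f\in\cZ$ satisfies
\begin{equation}\label{eq:crit}
f(1)>1\qquad\text{and}\qquad \bu^Tf(\bM)\bu\le\|\bu\|^2\quad\text{for all }\bu\in\mathbb{R}^n .
\end{equation}
Then there are $L\ge1$ and $\Theta<1$, depending only on $f(1)$ and $\|f(\bM)\|$, such that \eqref{eq:est} holds for all $s\ge1$ and all $m\ge Lp-1$.
\end{theorem}
\begin{proof}
Let $\Omega\subset\mathbb{C}$ be the interior of the convex hull of the point $1$ and the disk $|z|\le1/(1+\|f(\bM)\|)$. For $\bu\in\mathbb{C}^n$, the inequality $\re(z\,\bu^*f(\bM)\bu)\le\|\bu\|^2$ holds on the disk. It also holds at $z=1$, by \eqref{eq:crit} applied to the real and imaginary parts of $\bu$. By convexity it holds on $\Omega$.

Let $g(x)=\sum_{i\ge1}g_ix^i$ be the conformal map of the unit disk onto $\Omega$ with $g(0)=0$ and $g'(0)>0$. The $g_i$ are real, because $\Omega$ is symmetric about the real axis. Lemma \ref{lem:weights} applies with $f_i=-\frac12g_if$, that is, with $\bH(x)=\bI-g(x)f(\bM)$. Here $\sum_i\beta_ix^i=1/(1-f(1)g(x))$. Since $1/f(1)\in(0,1)\subset\Omega$, this function has a pole in the open unit disk. So the $\beta_i$ are unbounded, and we choose $L$ with $|\beta_L|>2$.
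\end{proof}

\begin{corollary}\label{cor:general}
Fix $s\ge1$. The method converges r-linearly from every initial guess, for all sufficiently large $m$, in each of the following cases:
\begin{enumerate}
\item[(i)] $t\ge1$ and the symmetric part of $\bM\bA$ is positive definite or negative definite;
\item[(ii)] $t\ge3$ and $\bA$ is symmetric and nonsingular, possibly indefinite.
\end{enumerate}
In case (ii), suppose also that $\|\bA\|\le1$ and $\kappa_A=\|\bA\|\|\bA^{-1}\|>1$. Then, for every $L$ with $Lp\le m+1$, the estimate \eqref{eq:est} holds with
\[
\Theta=1\Big/T_{Ld}\Big(\frac{\kappa_A^2+1}{\kappa_A^2-1}\Big),\qquad d=\Big\lfloor\frac{t-1}2\Big\rfloor .
\]
\end{corollary}
\begin{proof}
In case (i), the polynomial $f(z)=2z+cz(1-z)$ satisfies \eqref{eq:crit} when $|c|$ is large and $c\bM\bA$ has negative definite symmetric part. In case (ii), take $f(z)=z^2(2-c(1-z)^2)$, which is nonpositive at all eigenvalues of $\bM$ for large $c$.

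For the last claim, let $\lambda_-=1/\|\bA^{-1}\|$ and $\lambda_+=\|\bA\|$, and apply Lemma \ref{lem:pair} with $\omega=1$ and
\[
w(z)=1-(1-z)^2,\qquad \psi(z)=w(z)\,T_d\Big(\frac{\lambda_+^2+\lambda_-^2-2(1-z)^2}{\lambda_+^2-\lambda_-^2}\Big).\qedhere
\]
\end{proof}

\section{Sharpness of the Chebyshev degree}\label{sec:sharp}
Let $s=1$ and $[a,b]\subset(0,1)$. A period applies $\bM$ a total of $t+1$ times, whereas Theorem \ref{thm:main} gains only the degree $t$. We show that this loss cannot be avoided with a finite window. The idea is to take $\bM$ close to $\bI$. The multiplication by $\bM$ that ends an Anderson step then has almost no effect, unless the stored residuals become dependent in the limit. The next lemma lets us exclude such dependence by a small change of the inner product.

\begin{lemma}\label{lem:generic}
Let $G$ be an inner product on $\PP_N$, and let $1\le d\le N$. Let $V\subset\PP_d$ be a subspace that contains a polynomial of degree $d$ and a polynomial that does not vanish at $0$. Let $U$ be a proper subspace of $V$. Then there are inner products on $\PP_N$, arbitrarily close to $G$ and equal to $G$ on $\PP_{d-1}$, for which the shortest $g\in V$ with $g(0)=1$ has degree $d$ and does not belong to $U$.
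\end{lemma}
\begin{proof}
The affine space $\{g\in V:g(0)=1\}$ spans $V$. So it is contained in neither $U$ nor $\PP_{d-1}$, and hence not in their union. Choose an element $g_*$ of it outside both. Define a symmetric bilinear form $G_*$ on $\PP_d=\PP_{d-1}\oplus\spn\{g_*\}$ by
\[
G_*=G\ \text{ on }\PP_{d-1},\qquad G_*(g_*,h)=c\,h(0)\ \text{ for }h\in\PP_d .
\]
The Schur complement of the block belonging to $\PP_{d-1}$ is $c-O(c^2)$, so $G_*$ is positive definite for small $c>0$. For $G_*$ the minimizer is $g_*$, since $g_*$ is orthogonal to all $h\in V$ with $h(0)=0$.

For the inner products $(1-\theta)G+\theta G_*$ on $\PP_d$, with $0\le\theta\le1$, the minimizer is a rational function of $\theta$. It has both required properties at $\theta=1$, and hence for all but finitely many $\theta$. Extend $G_*-G$ to any symmetric form $\Delta$ on $\PP_N$, and take $G+\theta\Delta$ with small $\theta>0$.
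\end{proof}

\begin{theorem}\label{thm:sharp}
Let $s=1$, $1\le t\le m<\infty$, and $L=\lfloor(m+1)/p\rfloor$. Let $\kappa>1$, $J\ge L$, and $0<\eta<1$. There is a matrix $\bM=\bW\bL\bW^{-1}$ of order $Jp$, with $\kappa_2(\bW)\le1+\eta$ and with eigenvalues in an interval $[a,b]\subset(0,1)$ satisfying $(1-a)/(1-b)=\kappa$, such that for some $\br_0\ne0$,
\[
\|\br_{Jp}\|\ge\frac{1-\eta}{T_{Jt+L-1}(\xi)}\,\|\br_0\| .
\]
\end{theorem}
\begin{proof}
Put $k_j=jp-1$, $d_j=jt+L-1$, and $N=k_J$. Note that $d_L=k_L$ and $d_J\le N$.

\emph{Step 1: the matrices.} We begin with the classical worst-case weights for Krylov methods; compare \cite{greenbaum}. Let $\lambda_0,\dots,\lambda_{d_J}$ be the extremal points of the Chebyshev polynomial of degree $d_J$ on $[1,\kappa]$, and let $l_i$ be their Lagrange polynomials. The numbers $l_i(0)$ alternate in sign, so $\sum_i|l_i(0)|=T_{d_J}(\xi)$. Let $\pi_i=|l_i(0)|/T_{d_J}(\xi)$. For $g\in\PP_{d_J}$ with $g(0)=1$, the Cauchy--Schwarz inequality gives
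\[
1=\sum_il_i(0)g(\lambda_i)\le T_{d_J}(\xi)\Big(\sum_i\pi_ig(\lambda_i)^2\Big)^{1/2}.
\]
We add $N-d_J$ further nodes in $[1,\kappa]$ with small positive weights and renormalize. This gives an inner product $G_0(g,h)=\sum_{i=0}^N\pi_ig(\lambda_i)h(\lambda_i)$ on $\PP_N$ with $G_0(1,1)=1$ and
\begin{equation}\label{eq:G0}
G_0(g,g)^{1/2}\ge\frac{1-\eta/2}{T_{d_J}(\xi)}\qquad\text{for all } g\in\PP_{d_J}\text{ with } g(0)=1 .
\end{equation}
Let $\bA_0$ be multiplication by $\lambda$ on $\PP_N$, modulo $\prod_i(\lambda-\lambda_i)$. It is self-adjoint for $G_0$, with eigenvalues $\lambda_i$. Given an inner product $G$ on $\PP_N$ and $0<\sigma<1/\kappa$, we identify $(\PP_N,G)$ with Euclidean $\mathbb{R}^{N+1}$ and take
\[
\bM=\bI-\sigma\bA_0,\qquad \br_0=1,\qquad [a,b]=[1-\sigma\kappa,1-\sigma].
\]
Let the columns of $\bW$ be the coordinates of $G_0$-orthonormal eigenvectors. Then $\kappa_2(\bW)$ does not depend on $\sigma$ and tends to $1$ as $G\to G_0$.

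For $k\le N$, the residual $\br_k$ is a polynomial of degree at most $k$ with value $1$ at $\lambda=0$. Put $E_{i,k}=\spn\{\br_i,\dots,\br_k\}$, with $E_{k+1,k}=\{0\}$. Then $\bv_j$ is the $G$-shortest element of $E_{\max(0,k_j-m),k_j}$ with value $1$ at $0$.

\emph{Step 2: the limit windows.} Along a suitable sequence $\sigma\to0$, we prove the following statement for $j=L,\dots,J$.
\begin{quote}
$(\mathrm{P}_j)$\ There are an inner product $G_j$, as close to $G_0$ as we wish, and subspaces $V_{i,j}\subset\PP_{d_j}$ of dimension $k_j-i+1$, for $\max(0,k_j-m)\le i\le k_j+1$, such that $E_{i,k_j}\to V_{i,j}$ for every inner product $G$ that agrees with $G_j$ on $\PP_{d_j-1}$. The largest of these subspaces contains a polynomial of degree $d_j$ and a polynomial that does not vanish at $0$.
\end{quote}
Convergence is meant in the Grassmannian of subspaces of the stated dimension.

For $j=L$, take $G_L=G_0$. The residuals $\br_0,\dots,\br_{k_L}$ depend only on $\sigma$ and on the restriction of $G$ to $\PP_{d_L-1}$. We claim that $\br_k$ has degree exactly $k$ for $k\le k_L$. This is clear for $k\le k_1=t$. Suppose that it holds for $k\le k_l$, where $l<L$. Since $k_l\le m$, the window at step $k_l$ spans $\PP_{k_l}$, so $\bv_l$ is orthogonal to $\lambda\PP_{k_l-1}$. If $\deg\bv_l<k_l$, then $G_0(\bv_l,\lambda\bv_l)=0$, which is impossible because the nodes are positive and $\bv_l\ne0$. Thus $\deg\bv_l=k_l$, and the claim extends to $k\le k_{l+1}$. In particular, $E_{0,k_L}=\PP_{d_L}$. By compactness, we can fix a sequence $\sigma\to0$ along which all $E_{i,k_L}$ converge. This proves $(\mathrm{P}_L)$.

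Now assume $(\mathrm{P}_j)$ with $j<J$. Let $V$ be the largest of the subspaces $V_{i,j}$, and let $U=V_{k_{j+1}-m,j}$. The latter corresponds to the residuals that are still stored at the next Anderson step. From $(j+1)p>m+1$ and $m\ge t$, we have
\[
\max(0,k_j-m)<k_{j+1}-m\le k_j+1 .
\]
So $U$ is defined and is a proper subspace of $V$. Lemma \ref{lem:generic}, with $d=d_j$, provides $G_{j+1}$ close to $G_j$ for which the shortest $g\in V$ with $g(0)=1$ satisfies $\deg g=d_j$ and $g\notin U$. A nonzero multiple $gh$ lies in $\PP_{d_j}$ only if the polynomial $h$ is constant. Hence
\begin{equation}\label{eq:direct}
U\cap g\,\PP_t=\{0\}.
\end{equation}
Let $G$ agree with $G_{j+1}$ on $\PP_{d_{j+1}-1}$, which contains $\PP_{d_j}$. Then $G$ agrees with $G_j$ on $\PP_{d_j-1}$, so the span of the window at step $k_j$ tends to $V$. Since evaluation at $0$ is nonzero on $V$, the minimizer depends continuously on the subspace near $V$. Thus $\bv_j\to g$, and
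\[
E_{k_j+i,k_{j+1}}=(1-\sigma\lambda)^i\,\bv_j\,\PP_{p-i}\ \longrightarrow\ g\,\PP_{p-i}\qquad(1\le i\le p).
\]
For $k_{j+1}-m\le i\le k_j$, we have $V_{i,j}\subset U$. By \eqref{eq:direct},
\[
E_{i,k_{j+1}}=E_{i,k_j}+E_{k_j+1,k_{j+1}}\ \longrightarrow\ V_{i,j}\oplus g\,\PP_t .
\]
All these limits have the required dimensions, lie in $\PP_{d_j+t}=\PP_{d_{j+1}}$, and do not depend on $G$. The largest contains $g$ and $\lambda^tg$. This proves $(\mathrm{P}_{j+1})$.

\emph{Step 3: the lower bound.} Take $G=G_J$. By $(\mathrm{P}_J)$, the vector $\bv_J$ tends to some $g\in\PP_{d_J}$ with $g(0)=1$, and so does $\br_{Jp}=(\bI-\sigma\bA_0)\bv_J$. If $G_J$ is close enough to $G_0$, then $\kappa_2(\bW)\le1+\eta$, and \eqref{eq:G0} shows that $\|g\|/\|\br_0\|>(1-\eta)/T_{d_J}(\xi)$. Any sufficiently small $\sigma$ in the sequence gives the result.
\end{proof}

Fix $s=1$, $t\ge1$ and $\kappa>1$. Consider all matrices $\bM=\bW\bL\bW^{-1}$, of any order, whose eigenvalues lie in some $[a,b]\subset(0,1)$ with $(1-a)/(1-b)=\kappa$. Let $R(m)$ be the infimum of the numbers $R>0$ for which there is a constant $c$ such that
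\[
\|\br_{jp}\|\le c\,(\kappa_2(\bW)R)^j\|\br_0\|
\]
for all these matrices, all initial guesses, and all $j\ge1$.

\begin{corollary}\label{cor:limit}
For $s=1$, finite $m\ge t$, and $L=\lfloor(m+1)/p\rfloor$,
\[
\rho^t\le R(m)\le T_{Lt}(\xi)^{-1/L}\le2^{1/L}\rho^t .
\]
In particular, $R(m)\to\rho^t$ as $m\to\infty$.
\end{corollary}
\begin{proof}
Here $\|\bM\|\le\kappa_2(\bW)$, so \eqref{eq:main} gives $\|\br_{jp}\|\le\kappa_2(\bW)^j\,T_{Lt}(\xi)^{1-j/L}\|\br_0\|$. This proves the upper bound. Conversely, let $c$ and $R$ be admissible. Theorem \ref{thm:sharp} and $T_d(\xi)\le\rho^{-d}$ give $c((1+\eta)R)^J\ge(1-\eta)\rho^{Jt+L-1}$ for all $J\ge L$ and all $\eta\in(0,1)$. Letting $J\to\infty$ and then $\eta\to0$, we obtain $R\ge\rho^t$.
\end{proof}

For comparison, the Chebyshev bound for full GMRES has the factor $\rho^{t+1}$ per $t+1$ steps. No finite window attains that factor uniformly on this class.

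\section{Conclusion}\label{sec:con}
We have extended the linear convergence theory of aAA($m$)[$s$]--FP[$t$] to windows that contain several periods. For a diagonalizable iteration matrix with eigenvalues in $[0,1)$, every fixed-point step in those periods adds one to the Chebyshev degree. For symmetric systems, a long enough finite window ensures convergence without contractivity, with $t\ge1$ if the spectral interval avoids $0$ and $1$, and with $t\ge3$ in general. These bounds give one explanation for the benefit of $m>t$ reported in \cite{banerjee,heleveque}.

Several questions remain. As in \eqref{eq:HL}, the factor $\kappa_2(\bW)$ is paid once per period, so Theorems \ref{thm:main} and \ref{thm:anyt} are strongest for symmetric and nearly symmetric matrices. The lower bound is restricted to $s=1$, and its examples are nearly symmetric matrices close to the identity. We have not shown that a window of order $\sqrt\kappa$ is necessary in Corollary \ref{cor:sqrt}. Rounding errors in long windows and nonlinear maps are also outside the present analysis.

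\end{document}
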